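\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}

\newtheorem{thrm}{Theorem}[subsection]
\newtheorem{prpstn}{Proposition}[subsection]
\newtheorem{lmm}{Lemma}[subsection]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gd}{\mathcal{G}_d}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{Truncated Prediction of Long-Memory Processes:\\
Sharp Lower Bounds on Cumulative Mean-squared Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound from below the error of the Wiener-Kolmogorov predictor truncated to $k$ observations. Let $0<d<1/2$, and take any purely non-deterministic stationary process with unit innovation variance. If the sum of $n$ consecutive values has variance at least $cn^{1+2d}$, then the excess mean-squared errors of orders $k<n$ add up to at least $\frac{d}{\pi}\tan(\pi d)\log n-C(c,d)$. Fractionally integrated noise attains this bound up to the additive constant. For long-memory processes whose coefficients obey the power bounds of Godet (2007), we also obtain asymptotically sharp lower bounds, again summed over $k$, on the gain from fitting an AR($k$) model and on the truncation error at each fixed horizon.
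\end{abstract}

The simplest way to forecast a stationary series from $k$ observations is to use its infinite autoregressive representation with zeros in place of the missing values. The best linear way is to fit an AR($k$) model by the Yule-Walker equations. Write $T_k$ and $E_k$ for the amounts by which the mean-squared errors of these two methods exceed the innovation variance, which we take equal to 1. Under power bounds on the coefficients of a long-memory process, \citet{godet07} proved that $T_k=\OO(k^{-1+\delta})$ for all $\delta>0$ (see also \citealp{godet09}). She showed that the exponent is attained by one example, the fractionally integrated noise F($d$), and compared the two methods on that example. This leaves open whether another process with the same amount of memory can be cheaper to truncate.

Precise rates are mostly known for $E_k$. \citet{ibragimov} found the order $1/k$ for spectral densities with finitely many power singularities and a smooth remaining factor. The equivalent $E_k\sim d^2/k$ holds for FARIMA processes, and for regularly varying covariances under sign and monotonicity conditions \citep{inoue}. It also holds for fractional Gaussian noise \citep{chigansky}. The distance between the coefficients of the two predictors is bounded from above by \citet{inouekasahara}, and \citet{babayan} give a survey. These long-memory results prescribe the form of the spectral singularity or of the coefficients.

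Our main result makes no such assumption. After describing the model, we prove in Section \ref{sec:next} that, for $0<d<1/2$, every purely non-deterministic process and every $n\geq1$,
\[
\mathrm{Var}(X_1+\dots+X_n)\geq c\,n^{1+2d}
\quad\Longrightarrow\quad
\sum_{k<n}T_k\geq\frac{d\tan(\pi d)}{\pi}\log n-C(c,d).
\]
For F($d$) the sum equals the right-hand side up to a bounded term. Thus, for a given growth of the variance, no process improves on fractional noise by more than a constant. The proof bounds the sum from below by a convex functional of the logarithm of a smoothed spectral density, and then minimises this functional.

Sections \ref{sec:ar} and \ref{sec:h} use Godet's assumptions. In Section \ref{sec:ar} we show that AR($k$) fitting always gains at least $(\frac d\pi\tan(\pi d)-d^2-\oo(1))\log n$ over truncation in the first $n$ steps, and that this gain is earned at each pole of the spectral density. We also show that $T_k$ and $E_k$ are always $k^{-1+\oo(1)}$, that $E_k$ need not be $\OO(k^{-1})$, and that the summation over $k$ in the main result cannot be dropped. Section \ref{sec:h} gives the sharp cumulative bound for the $h$-step predictor with $h$ fixed.

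\section{Model}\label{sec:model}

Let $(X_n)_{n\in\mathbb Z}$ be a real, centred, weakly stationary and purely non-deterministic process, with autocovariance function $\sigma$ and Wold representation
\[
X_n=\sum_{j\geq0}b_j\e_{n-j},\qquad b_0=1,\qquad \E\e_n^2=1 .
\]
The word \emph{process} always has this meaning below. We denote by $\mu$ the normalised Lebesgue measure on the unit circle $\T$, and by $\|\cdot\|$ the norm of $\mathrm L^2(\mu)$. The function $B(z)=\sum b_jz^j$ is an outer function of the Hardy space $H^2$, and $|B|^2$ is the spectral density with respect to $\mu$. We put $A(z)=1/B(z)=\sum a_jz^j$ for $|z|<1$.

The truncated predictor is $\widetilde{X'_k}(1)=-\sum_{j=1}^ka_jX_{k+1-j}$. The AR($k$) predictor $\widehat{X_k}(1)$ is the orthogonal projection of $X_{k+1}$ on the span of $X_1,\dots,X_k$. Both vanish when $k=0$. Their excess errors
\[
T_k=\E\big[X_{k+1}-\widetilde{X'_k}(1)\big]^2-1,\qquad
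E_k=\E\big[X_{k+1}-\widehat{X_k}(1)\big]^2-1
\]
satisfy $0\leq E_k\leq T_k$. The sum $R_n=\sum_{k=0}^{n-1}T_k$ is the total excess loss of a forecaster who predicts $X_1,\dots,X_n$ in turn by truncation. We measure memory, at any frequency, by
\[
v_n=\max_{\theta}\E\Big|\sum_{t=1}^ne^{\ii t\theta}X_t\Big|^2\geq\mathrm{Var}(X_1+\dots+X_n).
\]

Throughout, $0<d<1/2$. Two constants will appear:
\[
\Phi_1(d)=\frac{d\tan(\pi d)}{\pi},\qquad \Phi_2(d)=\Phi_1(d)-d^2 .
\]
Both are positive, and so are the numbers $\kappa_i=\Phi_i'(d)/2$. The letters $c$ and $C$ denote positive constants which may change from line to line.

Let $\Gd$ be the class studied by \citet{godet07}. It consists of the processes with $\sum_k|\sigma(k)|=\infty$ and
\begin{equation}\label{class}
\forall\delta>0,\qquad a_j=\OO(j^{-d-1+\delta}),\qquad b_j=\OO(j^{d-1+\delta}).
\end{equation}
The implied constants may depend on $\delta$, as they must in order to cover her examples with slowly varying factors. The class contains F($d$), for which $A(z)=(1-z)^d$. We shall use her Proposition 2.2.1:
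\begin{equation}\label{upper}
X\in\Gd\quad\Longrightarrow\quad\forall\delta>0,\quad T_k=\OO(k^{-1+\delta}).
\end{equation}

\section{Next Step Prediction by Truncation}\label{sec:next}

In this section the process is arbitrary. In particular, \eqref{class} is not assumed.

\subsection{Generating Function of the Errors}

Let $A_k(z)=\sum_{j=0}^ka_jz^j$. Since $AB=1$, we can define $G_k(z)=\sum_{l\geq0}g_{k,l}z^l\in H^2$ by
\[
A_kB=1+z^{k+1}G_k .
\]
In the time domain this reads
\begin{equation}\label{resid}
e_{k+1}:=X_{k+1}-\widetilde{X'_k}(1)=\e_{k+1}+\sum_{l\geq0}g_{k,l}\,\e_{-l},
\qquad\text{so that}\qquad T_k=\|G_k\|^2 .
\end{equation}
As $\|G_k\|\leq\|B\|\sum_{j\leq k}|a_j|$, the series $K_w=\sum_{k\geq0}w^kG_k$ converges in $H^2$ for $|w|<1$.

For $G\in H^2$ put $\Delta_wG(z)=(G(z)-G(w))/(z-w)$. The coefficient of each power of $w$ in $\Delta_wG$ is a backward shift of $G$, of norm at most $\|G\|$. This gives the first two of the following bounds, and the Cauchy-Schwarz inequality gives the third:
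\begin{equation}\label{elem}
\|\Delta_wG\|\leq\frac{\|G\|}{1-|w|},\qquad
\int\|\Delta_{r\zeta}G\|^2\dd\mu(\zeta)\leq\frac{\|G\|^2}{1-r^2},\qquad
|G(w)|^2\leq\frac{\|G\|^2}{1-|w|^2}.
\end{equation}

\begin{lmm}
For $|w|<1$ and $m\geq1$,
\begin{gather}
K_w(z)=\frac{A(w)B(z)-1}{z-w},\label{kernel}\\
\sum_{k\geq m}w^kG_k=w^m\big(\Delta_wG_{m-1}-G_{m-1}(w)K_w\big).\label{renewal}
\end{gather}
\end{lmm}

\begin{proof}
With $A_{-1}=0$ and $G_{-1}=-1$, the definition gives
\begin{equation}\label{rec}
zG_k=G_{k-1}+a_kB\qquad(k\geq0).
\end{equation}
Multiply by $w^k$, sum over $k\geq m\geq0$, and use $A(w)-A_{m-1}(w)=-w^mA(w)G_{m-1}(w)$. We get
\[
(z-w)\sum_{k\geq m}w^kG_k(z)=w^m\big(G_{m-1}(z)-G_{m-1}(w)A(w)B(z)\big).
\]
The case $m=0$ is \eqref{kernel}. Substituting $A(w)B(z)=1+(z-w)K_w(z)$ then gives \eqref{renewal}.
\end{proof}

We now relate the errors to the logarithm of the spectral density. Let
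\[
F_1(x)=\cosh x-1,\qquad F_2(x)=\cosh x-1-x^2/2,\qquad\psi(x)=e^x-1-x .
\]
The functions $F_1$ and $F_2$ are even, convex and non-negative on $\R$. For a real continuous function $u$ on $\T$ and an arc $I$, define
\[
J_i(u;I)=\iint_{I\times I}\frac{F_i(u(z)-u(\zeta))}{|z-\zeta|^2}\dd\mu(z)\dd\mu(\zeta),
\qquad J_i(u)=J_i(u;\T).
\]
For $0<r<1$ put $u_r(z)=\log|B(rz)|^2$ and $G_k^r(z)=r^{k+1}G_k(rz)$. The equality in \eqref{local} below is a case of the formula of \citet{richter} for the local Dirichlet integral. We include its short proof.

\begin{lmm}
For $0<r<1$ and $\zeta\in\T$,
\begin{gather}
\|K_{r\zeta}\|^2\geq\Big\|\sum_{k\geq0}\zeta^kG_k^r\Big\|^2
=\int\frac{\psi(u_r(z)-u_r(\zeta))}{|z-\zeta|^2}\dd\mu(z),\label{local}\\
\sum_{k\geq0}T_kr^{2k}\geq\sum_{k\geq0}\|G_k^r\|^2=J_1(u_r).\label{sumrule}
\end{gather}
\end{lmm}

\begin{proof}
We have $\sum_k\zeta^kG^r_k(z)=rK_{r\zeta}(rz)$, which gives the inequality in \eqref{local}. Let $\phi(z)=\log B(rz)-\log B(r\zeta)$. This function is analytic near the closed disk and vanishes at $\zeta$. By \eqref{kernel}, $rK_{r\zeta}(rz)=(e^{\phi(z)}-1)/(z-\zeta)$. Moreover
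\[
|e^\phi-1|^2=\psi(2\re\phi)-2\re\psi(\phi).
\]
On $\T$ we have $\psi(\phi(z))/|z-\zeta|^2=-z\zeta\,\psi(\phi(z))/(z-\zeta)^2$. The right-hand side is analytic near the closed disk, because $\psi(\phi)$ vanishes at $\zeta$ to order at least two. It is zero at the origin, so its integral over $\T$ is zero. This proves \eqref{local}. Integrating in $\zeta$ and using $\psi(x)+\psi(-x)=2F_1(x)$ gives \eqref{sumrule}.
\end{proof}

\subsection{An Extremal Problem on the Circle}

Let $Pu$ denote the harmonic extension of $u$ to the disk. The next proposition says how large $J_i(u)$ must be if $Pu$ grows at a given speed. Its analogue for $F(x)=x^2/2$ is the classical growth estimate for functions with finite Dirichlet integral (see for example \citealp{chang}).

\begin{prpstn}\label{prop:ext}
There is a constant $C$, depending only on $d$, with the following property. For $i=1,2$, every real continuous $u$ on $\T$ and every $|w|<1$,
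\[
J_i(u)\geq\Phi_i(d)L+\kappa_i\big(Pu(w)-Pu(0)-2dL\big)-C,
\qquad\text{where }L=\log\frac{1+|w|}{1-|w|}.
\]
\end{prpstn}

\begin{proof}
We drop the index $i$. After a rotation, $w\geq0$. Replacing $u(z)$ by $(u(z)+u(\bar z))/2$ leaves $Pu(0)$ and $Pu(w)$ unchanged and, by convexity, does not increase $J$. So we may assume that $u(z)=u(\bar z)$.

The map $z\mapsto\ii(1-z)/(1+z)$ sends the disk to the upper half-plane. It sends $e^{\ii\theta}$ to $x=\tan(\theta/2)$, the origin to $\ii$, and $w$ to $\ii e^{-L}$. It turns $\dd\mu(z)\dd\mu(\zeta)/|z-\zeta|^2$ into $\dd x\dd y/(4\pi^2(x-y)^2)$. Let $U(s)$ be the value of $u$ at the two points $x=\pm e^{-s}$. Then $U$ is bounded, and adding the four choices of signs gives
\[
J(u)=\iint_{\R^2}W(\tau)F\big(U(t+\tau)-U(t)\big)\dd t\dd\tau,
\qquad W(\tau)=\frac{\cosh\tau}{2\pi^2\sinh^2\tau}.
\]
The Poisson formula of the half-plane becomes
\[
Pu(0)=V(0),\qquad Pu(w)=V(L),\qquad\text{where }V=U*p\text{ and }p(s)=\frac1{\pi\cosh s}.
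\]
Recall that $\int_0^\infty\frac{\sinh2d\tau}{\sinh\tau}\dd\tau=\frac\pi2\tan(\pi d)$ and $\int_0^\infty\frac{\tau}{\sinh\tau}\dd\tau=\frac{\pi^2}4$. An integration by parts, followed by a differentiation in $d$, gives
\begin{equation}\label{integrals}
\int_\R W(\tau)F(2d\tau)\dd\tau=\frac{2d}{\pi^2}\int_0^\infty\frac{F'(2d\tau)}{\sinh\tau}\dd\tau=\Phi(d),
\qquad\int_\R\tau W(\tau)F'(2d\tau)\dd\tau=\kappa .
\end{equation}

Let $\omega=\mathbf 1_{[0,L]}*p$, so that $0\leq\omega\leq1$ and $\int\omega=L$. Split $J(u)=J'+J''$ by inserting the weights $\omega(t)$ and $1-\omega(t)$. The part $J'$ will give the main term, and $J''$ will absorb the errors made near $0$ and $L$.

By convexity, $F(y)\geq F(2d\tau)+F'(2d\tau)(y-2d\tau)$ for all $y$. Also
\[
\int\omega(t)\big(U(t+\tau)-U(t)\big)\dd t=\int_0^\tau\big(V(L+x)-V(x)\big)\dd x .
\]
We integrate the convexity inequality first in $t$ and then in $\tau$. By \eqref{integrals} and Fubini's theorem,
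\[
J'\geq\Phi(d)L-2d\kappa L+\kappa\int q(x)\big(V(L+x)-V(x)\big)\dd x,
\qquad q(x)=\frac1\kappa\int_{|x|}^\infty W(\tau)F'(2d\tau)\dd\tau .
\]
By \eqref{integrals}, $q$ is a probability density. Let $\gamma=1/2-d$. Since $W(\tau)F'(2d\tau)=\OO(e^{-2\gamma\tau})$ as $\tau\to+\infty$, we have $\int q(x)e^{\gamma|x|}\dd x<\infty$, and so $p*q(s)\leq Ce^{-\gamma|s|}$. For $a\in\{0,L\}$ it follows that
\[
\Big|\int q(x)V(a+x)\dd x-V(a)\Big|
=\Big|\iint\big(U(a+s)-U(a+t)\big)(p*q)(s)\,p(t)\dd s\dd t\Big|\leq C\Omega_a,
\]
where $\Omega_a=\iint e^{-\gamma(|s|+|t|)}|U(a+s)-U(a+t)|\dd s\dd t$. Therefore
\begin{equation}\label{mainpart}
J'\geq\Phi(d)L+\kappa\big(V(L)-V(0)-2dL\big)-C(\Omega_0+\Omega_L).
\end{equation}

For $a\in\{0,L\}$ we have $1-\omega(a+t)\geq\int_{|t|}^\infty p\geq e^{-|t|}/\pi$. Since $W(\tau)\geq e^{-|\tau|}/(2\pi^2)$, this gives
\[
J''\geq\frac1{2\pi^3}\iint e^{-2(|s|+|t|)}F\big(U(a+s)-U(a+t)\big)\dd s\dd t .
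\]
From $F(y)\geq e^{|y|/2}-C$ and $e^x\geq x$ we get
\[
|y|\leq\eta F(y)+C+2\log(2/\eta)\qquad(0<\eta\leq1).
\]
Use this inside $\Omega_a$ with $\eta=\eta_0e^{-2(|s|+|t|)}$, where $0<\eta_0\leq1$. We obtain
\[
\Omega_a\leq2\pi^3\eta_0J''+C\big(1+\log(1/\eta_0)\big).
\]
If $\eta_0$ is small enough, depending only on $d$, the term subtracted in \eqref{mainpart} is at most $J''+C$. The proposition follows.
\end{proof}

\subsection{Lower Bound for the Cumulative Mean-Squared Error}

\begin{thrm}\label{thm:main}
Let $0<d<1/2$. There is a constant $C$, depending only on $d$, such that for every purely non-deterministic stationary process with unit innovation variance and every $n\geq1$,
\begin{equation}\label{main}
\sum_{k=0}^{n-1}T_k\geq\frac{d\tan(\pi d)}{\pi}\log n+\kappa_1\log\frac{v_n}{n^{1+2d}}-C .
\end{equation}
For F($d$), the difference between the two sides is bounded in $n$.
\end{thrm}

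Note that the left-hand side says nothing about the orders $k\geq n$, while \eqref{sumrule} involves all orders. We control the missing ones through \eqref{renewal}, at an index $m$ chosen as in the rising sun lemma of F.~Riesz.

\begin{proof}
All constants depend only on $d$. Write $\Phi=\Phi_1(d)$, $\kappa=\kappa_1$ and $\Lambda=2(\Phi+\kappa)$. Fix $\lambda\geq1$ with $e^{-\lambda}\sqrt\Lambda\leq1/2$. Choose $m\in\{0,\dots,n\}$ which minimises $\sum_{k<m}(T_k-\Lambda/(k+1))$. Then
\begin{equation}\label{stop}
R_n-R_m\geq\Lambda\log\frac{n+1}{m+1},\qquad
\sum_{k=l}^{m-1}T_k\leq\sum_{k=l}^{m-1}\frac{\Lambda}{k+1}\quad(0\leq l<m).
\end{equation}

Suppose first that $m\leq\lambda$. Then $R_n\geq\Lambda\log n-C$. We also have $R_n\geq T_0$. Averaging the two bounds gives
\[
R_n\geq(\Phi+\kappa)\log n+T_0/2-C\geq(\Phi+\kappa)\log n+\kappa\log(1+T_0)-C .
\]
Since $v_n\leq n^2\sigma(0)=n^2(1+T_0)$, this implies \eqref{main}.

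Suppose now that $m>\lambda$. Put $r=1-\lambda/m$ and $G=G_{m-1}$. The case $l=m-1$ of \eqref{stop} gives $\|G\|^2\leq\Lambda/m$. The increasing sequence $\sqrt{k+1}$ is a positive combination of the sequences $\mathbf 1_{k\geq l}$, so \eqref{stop} also gives $\sum_{k<m}T_k\sqrt{k+1}\leq2\Lambda\sqrt m$. By the Cauchy-Schwarz inequality,
\[
\sum_{k<m}\|G_k\|\leq2\sqrt{\Lambda m}.
\]
For $|w|\leq r$, \eqref{elem} yields $\|\Delta_wG\|\leq\sqrt{\Lambda m}$ and $|w^mG(w)|\leq e^{-\lambda}\sqrt\Lambda\leq1/2$. By \eqref{renewal}, $\|K_w\|\leq3\sqrt{\Lambda m}+\|K_w\|/2$, that is,
\begin{equation}\label{Kbound}
\|K_w\|\leq6\sqrt{\Lambda m}\qquad(|w|\leq r).
\end{equation}
Next apply Parseval's identity to \eqref{renewal} on the circle $|w|=r$. With \eqref{elem} and \eqref{Kbound} we find
\[
\sum_{k\geq m}T_kr^{2k}\leq\frac{2\|G\|^2}{1-r^2}+72\Lambda m\|G\|^2\leq2\Lambda+72\Lambda^2 .
\]
Hence, by \eqref{sumrule},
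\begin{equation}\label{RJ}
R_m\geq J_1(u_r)-C .
\end{equation}

We now bring in $v_n$. There is $\zeta\in\T$ such that $v_n=\|DB\|^2$, where $D(z)=\sum_{t=1}^n(\bar\zeta z)^t$. Let $w=r^2\zeta$. On $\T$ we have
\[
|D(z)|\,|z-w|\leq2+n(1-r^2)\leq4\lambda n/m .
\]
By \eqref{kernel}, $B(z)/(z-w)=B(w)\big(K_w(z)+1/(z-w)\big)$. By \eqref{Kbound}, the norm of this function is at most $C\sqrt m\,|B(w)|$. Thus $v_n\leq Cn^2|B(w)|^2/m$, and
\[
Pu_r(r\zeta)=\log|B(w)|^2\geq\log v_n-2\log n+\log m-C .
\]
Apply Proposition \ref{prop:ext} to $u_r$ at the point $r\zeta$. Here $Pu_r(0)=0$ and $|L-\log m|\leq C$. Together with \eqref{RJ}, this gives
\[
R_m\geq\Phi\log n+\kappa\log\frac{v_n}{n^{1+2d}}-\big(\Phi+(1-2d)\kappa\big)\log\frac nm-C .
\]
By \eqref{stop}, $R_n-R_m\geq\Lambda\log(n/m)-\Lambda\log2$. Adding the last two inequalities proves \eqref{main}.

It remains to treat F($d$). Let $s_k=A_k(1)$. Then $ka_k=-ds_{k-1}$, $ks_k=(k-d)s_{k-1}$ and $(l+1)b_{l+1}=(l+d)b_l$. With these relations, induction on $k$ in \eqref{rec} gives the classical binomial identity
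\[
g_{k,l-1}=s_k\frac{l\,b_l}{k+l}\qquad(k\geq0,\ l\geq1).
\]
We have $s_k=k^{-d}(1+\OO(1/k))/\Gamma(1-d)$ and $lb_l=l^d(1+\OO(1/l))/\Gamma(d)$. The function $x\mapsto x^{2d}/(k+x)^2$ is unimodal, with maximum $\OO(k^{2d-2})$, and $\sum_ll^{2d-1}/(k+l)^2=\OO(k^{2d-2})$. Comparing the series $\sum_lg_{k,l-1}^2$ with an integral, we get
\begin{equation}\label{Fd}
T_k=\frac{\sin^2(\pi d)}{\pi^2k}\int_0^\infty\frac{x^{2d}}{(1+x)^2}\dd x+\OO(k^{-2})=\frac{\Phi_1(d)}k+\OO(k^{-2}),
\end{equation}
because the integral equals $2\pi d/\sin(2\pi d)$. Thus $R_n=\Phi_1(d)\log n+\OO(1)$. Finally $\sigma(j)$ is positive and equivalent to $cj^{2d-1}$ \citep{hosking}, so $v_n/n^{1+2d}$ has a finite positive limit.
\end{proof}

The constant printed for F($d$) in \citet{godet07} equals $\Phi_1(d)/2$, because the off-diagonal terms of a double sum are counted only once in that computation.

Theorem \ref{thm:main} has two direct consequences. First, suppose that the Hurst exponent is at least $d+1/2$, in the weak sense that $\limsup\log v_n/\log n\geq1+2d$. Then $\limsup kT_k\geq\Phi_1(d)$. So the divergence of the constant as $d\to1/2$, which Godet observed for F($d$), occurs for every family of processes whose Hurst exponents tend to 1. Second, if $T_k\leq\Phi_1(d)/k$ for all large $k$, then $v_n=\OO(n^{1+2d})$.

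\section{Comparison with Autoregressive Model Fitting}\label{sec:ar}

From now on the process belongs to $\Gd$.

\subsection{Contribution of a Pole}

By \eqref{class}, $A$ is continuous on the closed disk. Let
\[
Z=\{\zeta\in\T:\ A(\zeta)=0\}
\]
be the set of poles of the spectral density. It is closed, and it has measure zero because $B\in H^2$. It is not empty, since otherwise Wiener's lemma would make $(b_j)$, and hence $\sigma$, absolutely summable. For $\zeta\in Z$, $|z|\leq1$ and $0<\delta<d$,
\begin{equation}\label{holder}
|A(z)|\leq\sum_j|a_j|\min(2,j|z-\zeta|)\leq C_\delta|z-\zeta|^{d-\delta}.
\end{equation}

\begin{lmm}\label{lem:pole}
Let $I$ be an open arc which meets $Z$ and whose endpoints are not in $Z$. Then, for $i=1,2$,
\[
\liminf_{r\to1}\frac{J_i(u_r;I)}{\log(1/(1-r))}\geq\Phi_i(d).
\]
\end{lmm}

\begin{proof}
Constants do not depend on $r$. The function $A$ has no zero on the closed radii leading to the endpoints of $I$. Hence there are $M,\eta>0$ such that, for all $r$, $u_r\leq M$ within distance $\eta$ of these endpoints. The function $y=\max(u_r-M,0)\mathbf 1_I$ is continuous, and its support is at distance at least $\eta$ from $\T\setminus I$.

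Both $y$ and $F_i(y)$ are at most $e^y-1\leq|B(rz)|^2$, whose integral is at most $\|B\|^2$. On $I\times I$, the increments of $y$ are no larger in modulus than those of $u_r$. Therefore
\[
J_i(y)\leq J_i(u_r;I)+2\eta^{-2}\|B\|^2,\qquad Py(0)\leq\|B\|^2 .
\]
Let $\zeta\in Z\cap I$. On $I$ we have $u_r\leq y+M$. Outside $I$ we have $u_r\leq|B(rz)|^2$, and the Poisson kernel at $r\zeta$ is uniformly bounded there. With \eqref{holder} we obtain
\[
Py(r\zeta)\geq\log|B(r^2\zeta)|^2-C\geq2(d-\delta)\log\frac1{1-r}-C_\delta .
\]
Apply Proposition \ref{prop:ext} to $y$ at the point $r\zeta$. Then let $r\to1$ and $\delta\to0$.
\end{proof}

In what follows we take $r=r_n=1-(\log n)/n$. Then $\log(1/(1-r_n))\sim\log n$, and
\begin{equation}\label{tail}
\sum_{k\geq n}r_n^{2k}\leq\frac1{n\log n}.
\end{equation}

\subsection{Least Possible Gain by AR($k$) Model Fitting}

A lower bound for $T_k$ does not by itself separate the two predictors, since $E_k$ may be large too. The next theorem bounds their difference.

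\begin{thrm}\label{thm:gain}
Let $X\in\Gd$, and let $\nu\in\{1,2,\dots,\infty\}$ be the number of points of $Z$. Then
\[
\liminf_{n\to\infty}\frac1{\log n}\sum_{k=0}^{n-1}(T_k-E_k)\geq\nu\Big(\frac{d\tan(\pi d)}\pi-d^2\Big).
\]
For each finite $\nu$, equality holds for the process with $A(z)=(1-z^\nu)^d$.
\end{thrm}

\begin{proof}
Let $\Sigma_n$ be the covariance matrix of $(X_1,\dots,X_n)$, and let $\mathbf G_n$ be the Gram matrix of $G_0,\dots,G_{n-1}$. By \eqref{resid}, the vector $(e_1,\dots,e_n)$ has covariance matrix $\mathrm{Id}+\mathbf G_n$. It is the image of $(X_1,\dots,X_n)$ under a triangular matrix with unit diagonal. Hence
\[
\det(\mathrm{Id}+\mathbf G_n)=\det\Sigma_n=\prod_{k<n}(1+E_k).
\]
The function $\varphi(x)=x-\log(1+x)$ is increasing for $x\geq0$, and
\begin{equation}\label{trace}
\tr\varphi(\mathbf G_n)=\sum_{k<n}\|G_k\|^2-\log\det\Sigma_n=\sum_{k<n}\big(T_k-\log(1+E_k)\big).
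\end{equation}
By \eqref{upper}, $\sum E_k^2<\infty$. So the last sum differs from $\sum_{k<n}(T_k-E_k)$ by $\OO(1)$.

Let $r=r_n$, and consider the process with transfer function $B(rz)$. Its spectral density is $e^{u_r}$ and its error functions are the $G_k^r$. Denote its matrices by $\Sigma_n^r$ and $\mathbf G_n^r$. The map $x\mapsto\sum_{k<n}x_kG_k^r$ from $\mathbb C^n$ to $H^2$ is the map $x\mapsto\sum_{k<n}x_kG_k$ composed on each side with a contraction. Its singular values are therefore no larger, and
\[
\tr\varphi(\mathbf G_n)\geq\tr\varphi(\mathbf G_n^r)=\sum_{k<n}\|G_k^r\|^2-\log\det\Sigma_n^r .
\]
Since $(T_k)$ is bounded, \eqref{sumrule} and \eqref{tail} give $\sum_{k<n}\|G_k^r\|^2=J_1(u_r)-\oo(1)$.

For the determinant we use the strong Szeg\H{o} theorem (see \citealp{simon}). It states that, if $u$ is real and smooth with mean zero, the logarithm of the $N\times N$ Toeplitz determinant of $e^u$ tends to $\sum_{j\geq1}j|\hat u(j)|^2$ as $N\to\infty$. These determinants increase with $N$, because each new factor is a prediction error and so is at least 1. With Douglas's formula for the last series, we get
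\[
\log\det\Sigma_n^r\leq\sum_{j\geq1}j|\widehat{u_r}(j)|^2
=\frac12\iint\frac{(u_r(z)-u_r(\zeta))^2}{|z-\zeta|^2}\dd\mu(z)\dd\mu(\zeta)=J_1(u_r)-J_2(u_r).
\]
Altogether,
\[
\sum_{k<n}(T_k-E_k)\geq J_2(u_{r_n})-\OO(1).
\]
Any finitely many points of $Z$ can be placed in disjoint open arcs, one point in each, with endpoints outside $Z$. Applying Lemma \ref{lem:pole} to each arc proves the inequality.

The partial autocorrelations of F($d$) are $d/(k-d)$ \citep{hosking}, so $E_k\sim d^2/k$. With \eqref{Fd}, this gives equality for $\nu=1$. The process with $A(z)=(1-z^\nu)^d$ consists of $\nu$ interleaved uncorrelated copies of F($d$). Its errors of order $k$ are those of F($d$) of order $\lfloor k/\nu\rfloor$, which gives equality in general.
\end{proof}

\subsection{Rate of Convergence at a Single Order}

We now ask what remains true without summation over $k$. Our tool is the following inequality. For $k\leq m<n$ and $\zeta\in\T$,
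\begin{equation}\label{dual}
\Big|\sum_{m<j\leq n}a_j\zeta^j\Big|^2\leq E_k\,\|AD\|^2,\qquad\text{where }D(z)=\sum_{m<j\leq n}(\bar\zeta z)^j .
\end{equation}
Indeed, let $Q$ be the fitted autoregressive polynomial of order $k$, with $Q(0)=1$. Then $\|1-QB\|^2=E_k$. The sum on the left equals $\int(A-Q)\overline D\dd\mu=\int(1-QB)A\overline D\dd\mu$, and \eqref{dual} follows from the Cauchy-Schwarz inequality. We also note that $|D(\zeta e^{\ii\theta})|\leq\min(n-m,\pi/|\theta|)$ for $|\theta|\leq\pi$.

\begin{prpstn}\label{prop:exponent}
For every $X\in\Gd$, both $\log E_k/\log k$ and $\log T_k/\log k$ tend to $-1$.
\end{prpstn}

\begin{proof}
By \eqref{upper}, only a lower bound for $E_k$ is needed. Fix $\zeta\in Z$ and put $s_j=A_j(\zeta)=-\sum_{l>j}a_l\zeta^l$, so that $s_j=\OO(j^{-d+\delta})$. Given $\eta>0$, let $x=k^{1+\eta}$, $\rho=1-1/x$ and $n=\lceil x^{1+\eta}\rceil$. The bound on $b_j$ in \eqref{class} gives
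\[
\Big|\frac1x\sum_{j\geq0}s_j\rho^j\Big|=|A(\rho\zeta)|=\frac1{|B(\rho\zeta)|}\geq cx^{-d-\delta}.
\]
The terms with $j<k$ contribute $\OO(k^{1-d+\delta}/x)$, and $\sup_{j\geq n}|s_j|=\OO(n^{-d+\delta})$. Both quantities are $\oo(x^{-d-\delta})$ if $\delta$ is small enough in terms of $\eta$.

The weights $\rho^j/x$ have sum 1. So for large $k$ there is $m$ with $k\leq m<n$ and $|s_n-s_m|\geq cx^{-d-\delta}\geq cn^{-d-\delta}$. By \eqref{holder}, $\|AD\|^2\leq Cn^{1-2d+2\delta}$. Now \eqref{dual} gives $E_k\geq cn^{-1-4\delta}$. Since $\eta$ and $\delta$ are arbitrarily small, the result follows.
\end{proof}

Thus the exponent in \eqref{upper} cannot be improved for any process of the class, even along a subsequence. The next examples show that the factor $k^{\oo(1)}$ can be large or small.

\begin{prpstn}\label{prop:examples}
\begin{enumerate}
\item[(a)] Let $\ell(k)\geq1$ satisfy $\log\ell(k)=\oo(\log k)$. There is $X\in\Gd$ with $\limsup kE_k/\ell(k)=\infty$.
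\item[(b)] For each $\eta>0$ there is $X\in\Gd$ with $\liminf kT_k<\eta$.
\end{enumerate}
\end{prpstn}

\begin{proof}
In both cases we take $A=H/H(0)$, where $H(z)=\sum_{j\geq1}\alpha_j(1-z^j)$. The $\alpha_j$ will be non-negative, will tend to zero, and will satisfy
\begin{equation}\label{conditions}
\forall\delta>0,\quad\sum_{j\geq n}|\alpha_j-\alpha_{j+1}|=\OO(n^{-1-d+\delta}),\qquad\quad
\re H(e^{\ii\theta})\geq c|\theta|^d\quad(|\theta|\leq\pi).
\end{equation}

Let us check that these conditions define a process of $\Gd$. The first one gives the bound on $a_j$. The function $B=1/A$ has positive real part in the disk, so it is outer. Its boundary values are $\OO(|\theta|^{-d})$, so $B\in H^2$. The variation of $(j\alpha_j)_{j\geq n}$ is $\OO(n^{-d+\delta})$. Splitting the differentiated series at $j=1/|\theta|$ and summing by parts, we see that $H(e^{\ii\theta})$ is continuously differentiable for $\theta\neq0$, with derivative $\OO(|\theta|^{d-1-\delta})$. The derivative of $B(e^{\ii\theta})$ is then $\OO(|\theta|^{-d-1-\delta})$. Splitting the Fourier integral at $|\theta|=1/j$ and integrating by parts gives $b_j=\OO(j^{d-1+\delta})$. Finally $A(1)=0$, so the spectral density is unbounded and $\sum|\sigma(k)|=\infty$.

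To verify the second condition in \eqref{conditions}, we use $\sum_{N\leq j<2N}(1-\cos j\theta)\geq N-\pi/|\theta|$. It shows that
\begin{equation}\label{block}
\re H(e^{\ii\theta})\geq N^{-d}/8\quad\text{if }N\geq2\pi/|\theta|\text{ and }\alpha_j\geq j^{-1-d}\text{ for }N\leq j<2N .
\end{equation}

(a) Let $N_i=\lceil k_i/(\ell(k_i)\log k_i)\rceil$, where the integers $k_i\geq3$ grow so fast that $N_i^{1-2d}\geq k_{i-1}^2$. Put
\[
\alpha_j=j^{-1-d}+\sum_iN_i^{-1-d}\,\mathbf 1_{k_i<j\leq k_i+N_i}.
\]
Since $N_i\leq k_i$ and $N_i=k_i^{1-\oo(1)}$, the first condition in \eqref{conditions} holds. The second follows from \eqref{block}. Separating the blocks of index less than $i$ from the others, we find
\[
|H(e^{\ii\theta})|\leq C\big(|\theta|^d+k_{i-1}|\theta|+N_i^{-d}\big).
\]
Apply \eqref{dual} with $\zeta=1$, $k=m=k_i$ and $n=k_i+N_i$. Its left-hand side is at least $cN_i^{-2d}$, while $\|AD\|^2\leq C(N_i^{1-2d}+k_{i-1}^2)\leq CN_i^{1-2d}$. Hence $E_{k_i}\geq c/N_i\geq c\,\ell(k_i)(\log k_i)/k_i$.

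(b) Fix an integer $M\geq3$. In this part the constants do not depend on $M$. Let $\alpha_j=j^{-1-d}$ if $M^i\leq j<2M^i$ for some $i\geq0$, and let $\alpha_j=0$ otherwise. The variation in \eqref{conditions} is at most $Cn^{-1-d}$, and \eqref{block} gives $\re H(e^{\ii\theta})\geq cM^{-d}|\theta|^d$. Summation by parts then yields
\[
T_{n-1}=\int\frac{|\sum_{j\geq n}\alpha_jz^j|^2}{|H(z)|^2}\dd\mu(z)
\leq CM^{2d}\int_0^\pi\min\Big(n^{-d},\frac{n^{-1-d}}\theta\Big)^2\theta^{-2d}\dd\theta\leq\frac{CM^{2d}}n .
\]
Take $n=M^i$ and $k=2M^{i-1}$. Then $a_j=0$ for $k\leq j<n$, so $kT_k=kT_{n-1}\leq CM^{2d-1}$. This is less than $\eta$ when $M$ is large.
\end{proof}

Part (a) shows that $k^\delta$ in \eqref{upper} cannot be replaced, for the whole class, by any fixed factor $k^{\oo(1)}$, even for the best predictor. In particular the bound $E_k=\OO(k^{-1})$, stated in Theorem 3.3.1 of \citet{godet07}, does not hold throughout $\Gd$. The argument given there proves $\OO(k^{-1+\delta})$. Part (b) shows that the constant $\Phi_1(d)$ is a lower bound for $kT_k$ only on average.

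\section{The h-Step Truncated Predictor}\label{sec:h}

\subsection{Expression of the Error}

The $h$-step truncated predictor of \citet{godet07} is defined recursively by
\[
\widetilde{X'_k}(h)=-\sum_{j=1}^{h-1}a_j\widetilde{X'_k}(h-j)-\sum_{j=1}^ka_{h-1+j}X_{k+1-j}.
\]
Its errors $\xi_h=X_{k+h}-\widetilde{X'_k}(h)$ satisfy $\sum_{j<h}a_j\xi_{h-j}=e_{k+h}$. Since $AB=1$, we get $\xi_h=\sum_{l<h}b_le_{k+h-l}$. By \eqref{resid}, the excess over the error of the predictor based on the infinite past is
\begin{equation}\label{Th}
T_k(h):=\E\xi_h^2-\sum_{l<h}b_l^2=\Big\|\sum_{l<h}b_lG_{k+h-1-l}\Big\|^2 .
\end{equation}
Godet's upper bound for this quantity is $\OO(h^{2d+\delta}k^{-1+\delta})$.

\subsection{Lower Bound at a Fixed Horizon}

\begin{thrm}\label{thm:h}
Let $X\in\Gd$, fix $h\geq1$, and put $Q_h(z)=\sum_{l<h}b_lz^l$. Then
\[
\liminf_{n\to\infty}\frac1{\log n}\sum_{k=0}^{n-1}T_k(h)\geq\frac{d\tan(\pi d)}\pi\sum_{\zeta\in Z}|Q_h(\zeta)|^2 .
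\]
For F($d$), equality holds for every $h$.
\end{thrm}

\begin{proof}
The function inside the norm in \eqref{Th} is the coefficient of $w^{k+h-1}$ in $Q_h(w)K_w$. By \eqref{upper}, $T_k(h)$ is bounded in $k$. With $r=r_n$, Parseval's identity and \eqref{tail} give
\[
\sum_{k<n}T_k(h)\geq\int|Q_h(r\zeta)|^2\,\|K_{r\zeta}\|^2\dd\mu(\zeta)-\OO(1).
\]
Take finitely many points of $Z$ and disjoint open arcs $I_j$ around them, with endpoints outside $Z$. Insert \eqref{local}. Since $\psi\geq0$, we may keep only the pairs $(z,\zeta)$ which lie in the same arc. Bounding $|Q_h(r\zeta)|$ from below on each arc and symmetrising, we obtain
\[
\sum_{k<n}T_k(h)\geq\sum_j\inf_{\zeta\in I_j}|Q_h(r\zeta)|^2\,J_1(u_r;I_j)-\OO(1).
\]
Divide by $\log n$ and apply Lemma \ref{lem:pole}. Then shrink the arcs, and take the supremum over finite subsets of $Z$. This proves the inequality.

For F($d$) we have $Z=\{1\}$, and $(a_j)_{j\geq1}$ increases to zero. By \eqref{rec}, $G_k-G_{k-1}=(1-z)G_k+a_kB$, and $G_k=-B\sum_{j>k}a_jz^{j-k-1}$. Hence
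\[
\|G_k-G_{k-1}\|\leq3|a_k|\,\|B\|=\oo(k^{-1/2}).
\]
By \eqref{Th} and \eqref{Fd}, $T_k(h)\sim Q_h(1)^2\,\Phi_1(d)/k$, which gives equality.
\end{proof}

For $h=1$, the theorem says that each pole costs at least $(\Phi_1(d)-\oo(1))\log n$. It also shows that the factor $h^{2d}$ is present for every process of the class. Indeed, for $\zeta\in Z$ and $0<\rho<1$, \eqref{holder} gives
\[
\Big|(1-\rho)\sum_{h\geq1}Q_h(\zeta)\rho^{h-1}\Big|=|B(\rho\zeta)|\geq c_\delta(1-\rho)^{-d+\delta}.
\]
So $Q_h(\zeta)$ is not $\OO(h^{d'})$ for any $d'<d$. Consequently no process of $\Gd$ satisfies a bound $T_k(h)\leq Ch^{2d'}/k$ for all $h,k\geq1$ with $d'<d$.

\end{document}
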